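# A LOGARITHMIC GAIN FOR HIGHER ORDER FINITE ELEMENT METHODS IN STATE-CONSTRAINED NEUMANN OPTIMAL CONTROL, AND ITS SHARPNESS IN THREE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an elliptic distributed optimal control problem with a pointwise state constraint and a Neumann boundary condition on Lipschitz polygons and polyhedra. The obstacle belongs to $H^4_{loc}\cap W^{2,\infty}$ and its normal derivative uniformly exceeds the Neumann datum. Nothing is assumed about the free boundary. We prove that the active set avoids the boundary and that the interior $H^3$ regularity of the optimal state improves by a logarithm. As a consequence, Lagrange elements of degree at least three on quasi-uniform meshes, with the constraint imposed on a slightly finer grid, approximate the optimal control with an $L^2$ error of order $h/|\ln h|$. In three dimensions the power of the logarithm is optimal: for every $\epsilon>0$ there is a polynomial obstacle on a cube for which piecewise polynomials of any fixed degree on quasi-uniform meshes have an error of at least $ch/|\ln h|^{1+\epsilon}$.

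## 1. Introduction

Given a bounded Lipschitz polygon or polyhedron $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, we seek

$$(\bar y,\bar u)=\operatorname*{argmin}\Big[\frac12\|y-y_d\|_{L^2(\Omega)}^2+\frac\beta2\|u\|_{L^2(\Omega)}^2\Big]\tag{1.1}$$

among the pairs $(y,u)\in H^1(\Omega)\times L^2(\Omega)$ that satisfy

$$a(y,v)=(u,v)+\int_{\partial\Omega}gv\,ds\quad\forall\,v\in H^1(\Omega),\qquad y\le\psi\ \text{ in }\Omega.\tag{1.2}$$

Here $(\cdot,\cdot)$ is the $L^2(\Omega)$ inner product and $a(y,v)=(\nabla y,\nabla v)+(y,v)$. The standing assumptions are:

(i) $y_d\in L^2(\Omega)$ and $\beta>0$,

(ii) $g=\partial\zeta_g/\partial n$ with $\zeta_g\in H^2(\Omega)$,

(iii) $\psi\in H^4_{loc}(\Omega)\cap W^{2,\infty}(\Omega)$, and $\partial\psi/\partial n-g\ge\gamma$ a.e. on $\partial\Omega$ for a constant $\gamma>0$.

Put $\mathscr L=-\Delta+1$ and

$$V_g=\{y\in H^1(\Omega):\mathscr Ly\in L^2(\Omega),\ \partial y/\partial n=g\},\qquad V=V_0.$$

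Then $V_g=\zeta_g+V$, and $\mathscr L:V\to L^2(\Omega)$ has an inverse $\mathscr L^{-1}$. By elliptic regularity [12], there is an $\alpha\in(\frac12,1]$ such that

$$\|z\|_{H^{1+\alpha}(\Omega)}\le C\|\mathscr Lz\|_{L^2(\Omega)}\qquad\forall\,z\in V.\tag{1.3}$$

In particular, the states are Hölder continuous on $\bar\Omega$. Substituting $u=\mathscr Ly$ turns (1.1)–(1.2) into a fourth order obstacle problem on $V_g$.

Finite element methods (FEMs) for such problems are analyzed in [13, 18, 11, 6, 7, 3, 4] and surveyed in [2]. Without assumptions on the free boundary, the control error estimates there are of order $h$ at best. This matches the regularity $\bar y\in H^3_{loc}\cap W^{2,\infty}_{loc}$ established by Frehse [15, 16] and by Caffarelli and Friedman [9]. The optimal regularity for the biharmonic obstacle problem is listed as open in [1].

Our starting point is the paper of Brenner, Oh and Sung [4], who obtained the order $|\ln h|^{1/2}h+h^\alpha$ for two $P_1$ methods on quasi-uniform meshes in the plane. They close with two issues. First, they exclude three dimensions because the proof in [7] that the active set avoids $\partial\Omega$ is two dimensional. Second, they propose methods of higher order. One might expect these to reach the order $3/2$, which is roughly what is observed for the control in [4] and what quadratic elements almost attain for the second order obstacle problem [8].

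We settle the first issue and determine how much higher order elements can guarantee on quasi-uniform meshes in three dimensions. Under (i)–(iii), the active set is a compact subset of $\Omega$ (Theorem 2.1), and $\bar y$ is smoother than $H^3_{loc}$ by a logarithm (Theorem 3.1). For the method of degree $k\ge3$ in Section 4, this gives

$$\|\bar u-\bar u_h\|_{L^2(\Omega)}\le C\,h\,|\ln h|^{-1}$$

on quasi-uniform meshes, whether or not $\Omega$ is convex (Theorem 5.1).

Conversely, for every even $N\ge4$ there is a polynomial obstacle of degree $N$ on the cube $(-1,1)^3$ such that

$$\|\bar u-v\|_{L^2(\Omega)}\ge c\,h\,|\ln h|^{-1-\frac1{2N-4}}$$

for all small $h$ and all piecewise polynomials $v$ of a fixed degree on quasi-uniform meshes (Theorem 6.1). Thus the exponent $3$ in Frehse's theorem cannot be raised in three dimensions, even for polynomial data.

Section 2 treats the continuous problem, and Section 3 contains the new regularity estimate. The discrete problem is defined in Section 4 and analyzed in Section 5. Section 6 gives the lower bound, and Section 7 collects some final remarks.

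We write $A\lesssim B$ for $A\le CB$, and $A\approx B$ if also $B\lesssim A$. Constants may depend on the data, the polynomial degree and the mesh regularity, but not on $h$ or on the scales being estimated. The open ball with center $x$ and radius $s$ is $B_s(x)$, and $B_s=B_s(0)$.

## 2. The Continuous Problem

Let $w=\psi-\bar y$, and let $\mathfrak A=\{x\in\bar\Omega:w(x)=0\}$ be the active set. Subtracting a constant from a feasible state makes it strictly feasible, so the Lagrange multiplier rule applies (cf. [10, 4]). A feasible $\bar y\in V_g$, with $\bar u=\mathscr L\bar y$, is optimal if and only if there is a finite measure $\nu\ge0$ supported on $\mathfrak A$ such that

$$(\bar y-y_d,z)+\beta(\bar u,\mathscr Lz)=-8\pi\beta\int z\,d\nu\qquad\forall\,z\in V.\tag{2.1}$$

The factor $8\pi\beta$ is a convenient normalization.

### The Active Set

**Theorem 2.1.** *Under* (i)–(iii), *$\mathfrak A$ is a compact subset of $\Omega$.*

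*Proof.* The operator $\mathscr L^{-1}$ is self-adjoint and preserves positivity. Taking $z=\mathscr L^{-1}f$ with $f\ge0$ in (2.1) gives $\beta\bar u\le\mathscr L^{-1}(y_d-\bar y)$. Hence $\bar u$ is bounded above, and $\mathscr Lw\ge-C_0$ for some $C_0>0$. Since $w\ge0$, for every $r>0$ we have, in the weak sense,

$$(\mathscr L+r^{-2})w\ge-C_0\ \text{ in }\Omega,\qquad\partial w/\partial n\ge\gamma\ \text{ on }\partial\Omega.$$

Let $x_0\in\partial\Omega$ and let $r\le1$ be small. As $\Omega$ is Lipschitz, there is an $x_*\in B_r(x_0)$ with $\operatorname{dist}(x_*,\Omega)\ge c_0r$, where $c_0>0$ depends only on $\Omega$. Fix $M>0$ with $M^2-2M/c_0\ge2$, and put

$$b(x)=\gamma M^{-1}r\,e^{-M|x-x_*|/r}-C_0r^2.$$

Then $|\nabla b|\le\gamma$ and $(\mathscr L+r^{-2})b\le-C_0$ on $\bar\Omega$. Testing with $(b-w)_+$ shows that $w\ge b$. Therefore $w(x_0)\ge\gamma M^{-1}e^{-M}r-C_0r^2$, which is positive for small $r$. □

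### Interior Regularity

A *contact pair* on an open set $D$ consists of a continuous function $w\ge0$ and a Radon measure $\nu\ge0$, supported in $\{w=0\}$, such that

$$\Delta^2w-8\pi\nu\in L^2_{loc}(D).\tag{2.2}$$

By (2.1) and (iii), $(\psi-\bar y,\nu)$ is a contact pair on $\Omega$. A planar contact pair yields the three dimensional pair $(w(x_1,x_2),\nu\otimes dx_3)$. Local questions can therefore be studied in $\mathbb R^3$.

There $\Phi(x)=|x|$ satisfies $\Delta^2\Phi=-8\pi\delta_0$, and $D^2\Phi(x)$ has the eigenvalues $0,|x|^{-1},|x|^{-1}$. The remainder $\varrho(x,\eta)=\Phi(x+\eta)-\Phi(x)-\nabla\Phi(x)\cdot\eta$ satisfies

$$0\le\varrho\le2\min\Big(|\eta|,\frac{|\eta|^2}{|x|}\Big),\qquad\Big|\varrho-\frac12\eta^TD^2\Phi(x)\eta\Big|\lesssim\frac{|\eta|^3}{|x|^2}.\tag{2.3}$$

With $\delta^2_\eta v(x)=v(x+\eta)-2v(x)+v(x-\eta)$, we also have

$$\delta^2_\eta\Phi\ge0\ \text{ everywhere},\qquad\delta_\eta^2\Phi(x)\ge|\eta|\ \text{ if }|x|\le|\eta|/2.\tag{2.4}$$

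The next result is due to [15, 16, 9]. We include a proof because inequality (2.5) is needed later.

**Lemma 2.1.** *For every contact pair, $w\in H^3_{loc}(D)\cap W^{2,\infty}_{loc}(D)$.*

*Proof.* We may take $d=3$. Restrict $\nu$ to a ball $B\subset\subset D$, and put

$$F=w+\Phi*\nu,\qquad U(x)=\int|x-\xi|^{-1}d\nu(\xi).$$

By (2.2), $F\in H^4_{loc}(B)\subset C^2(B)$. At $x\in B\cap\operatorname{supp}\nu$ we have $\delta_\eta^2w(x)\ge0$. Divide by $|\eta|^2$ and let $\eta\to0$ along a line. By (2.4) and Fatou's lemma, $\nu(\{x\})=0$ and

$$\int D^2\Phi(x-\xi)\,d\nu(\xi)\le D^2F(x)\tag{2.5}$$

as quadratic forms. Taking traces gives $2U(x)\le\Delta F(x)$.

For arbitrary $x$ we have $U(x)\le2U(x^*)$, where $x^*$ is a nearest point of the support. Hence $U$ is locally bounded in $B$, and so is $D^2w$. A locally bounded superharmonic function belongs to $H^1_{loc}$, so $\Delta w=\Delta F-2U\in H^1_{loc}(B)$. □

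It follows that $(\chi w,\chi\nu)$ is a contact pair on the whole space whenever $0\le\chi\in C_c^\infty(D)$.

## 3. A Logarithmic Gain in Regularity

In Sections 3.1–3.3, $(w,\nu)$ is a contact pair on $\mathbb R^3$ with $\emptyset\ne S=\operatorname{supp}\nu\subset B_{1/2}$. Then $F=w+\Phi*\nu\in H^4_{loc}(\mathbb R^3)$, the potential $U$ is bounded, and $\nu(B_s(x))\lesssim s$. We will estimate

$$E(s)=\frac1s\int\nu(B_s(x))\,d\nu(x)$$

and its logarithmic integral

$$W(s)=\int_0^sE(t)\frac{dt}t=\iint\Big(\frac1{|x-\xi|}-\frac1s\Big)_+d\nu(x)\,d\nu(\xi).$$

The underlying idea is that concentration of $\nu$ at small scales forces $w$ to be convex in two directions, and this convexity keeps other contact points away.

### 3.1. Truncated Hessians

For $x\in S$, let

$$H_s(x)=D^2F(x)-\int_{|x-\xi|\ge s}D^2\Phi(x-\xi)\,d\nu(\xi),$$

and let $\lambda(x,s)$ be its smallest eigenvalue. The matrix $H_s(x)$ is nondecreasing in $s$, and (2.5) gives

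$$0\le\int_{|x-\xi|<s}D^2\Phi(x-\xi)\,d\nu(\xi)\le H_s(x)\le D^2F(x).\tag{3.1}$$

For $0<\ell\le1$, define

$$\Theta(x,\ell)=\Big(\ell^{-3}\int_{B_\ell(x)}|D^3F|^4\Big)^{1/4}+\int\frac{d\nu(\xi)}{(\ell+|x-\xi|)^2}.$$

The first term is $O(\ell^{-1/2})$, because $D^3F\in L^6(B_2)$. Moreover,

$$\Theta(x,\ell)\lesssim\inf_{B_\ell(x)}\Theta_*,\qquad\Theta_*=1+\big(\mathcal M(1_{B_2}|D^3F|^4)\big)^{1/4}+|\cdot|^{-2}*\nu,\tag{3.2}$$

where $\mathcal M$ is the Hardy–Littlewood maximal operator. We have $\Theta_*\in L^2(B_2)$, by the maximal theorem in $L^{3/2}$ and the identity $\||\cdot|^{-2}*\nu\|_{L^2(\mathbb R^3)}^2=C\int U\,d\nu$.

**Lemma 3.1.** *Let $x\in S$ and $0<s\le\frac12$. Then*

$$\eta^TH_s(x)\eta\lesssim|\eta|^3\Theta(x,|\eta|)\quad\text{if }x+\eta\in S\text{ and }|\eta|\ge s,\tag{3.3}$$

$$\nu(B_s(x))\le2s\,\lambda(x,\sqrt s)+Cs^{3/2}.\tag{3.4}$$

*Proof.* For (3.3), insert $w=F-\Phi*\nu$ into the identity $w(x+\eta)-w(x)-\nabla w(x)\cdot\eta=0$. Expand $F$ to second order, bounding the remainder by Morrey's inequality in $W^{1,4}$. Use $\varrho\le2|\eta|$ where $|x-\xi|<|\eta|$, and the second estimate of (2.3) elsewhere. This gives (3.3) for $H_{|\eta|}$, and hence for $H_s$.

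For (3.4), let $\eta$ be an eigenvector of length $2s$ for $\lambda(x,\sqrt s)$. Since $\delta_\eta^2w(x)\ge0$ and $F\in C^{2,1/2}(B_2)$,

$$\int\delta^2_\eta\Phi(x-\xi)\,d\nu(\xi)\le\eta^TD^2F(x)\eta+Cs^{5/2}.$$

Apply (2.4) where $|x-\xi|<\sqrt s$, and (2.3) elsewhere. We obtain

$$2s\,\nu(B_s(x))\le4s^2\lambda(x,\sqrt s)+Cs^{5/2}(1+U(x)).\qquad□$$

### 3.2. The Energy at Small Scales

**Lemma 3.2.** *We have $W(s)\lesssim|\ln s|^{-1}$ for $0<s\le\frac14$.*

*Proof.* Let $s\le\frac12$, and partition $\mathbb R^3$ into grid cubes $Z$ of side $s/2$. Put $U_s(x)=\int_{|x-\xi|<s}|x-\xi|^{-1}d\nu(\xi)$. In each cube that meets $S$, choose $x_Z\in Z\cap S$ such that $b_Z=U_s(x_Z)\ge\frac12\sup_{Z\cap S}U_s$. We claim that

$$s\sum_Zb_Z^2\lesssim1.\tag{3.5}$$

At $x_Z$, the integral in (3.1) has trace $2b_Z$ and largest eigenvalue at most $b_Z$. Its middle eigenvalue is thus at least $b_Z/2$. Hence there is a unit vector $e_Z$ such that

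$$\eta^TH_s(x_Z)\eta\ge\tfrac12b_Z\,|\eta-(\eta\cdot e_Z)e_Z|^2\qquad\forall\,\eta\in\mathbb R^3.$$

Choose an index $i=i(Z)$ for which the $i$-th component of $e_Z$ has modulus at least $1/\sqrt3$. Then

$$\eta^TH_s(x_Z)\eta\ge c\,b_Z|\eta|^2\qquad\text{whenever }|\eta_i|\le|\eta|/4.\tag{3.6}$$

Sort the cubes into $3\cdot5^3$ classes, according to $i(Z)$ and their grid indices modulo $5$. Distinct cubes of one class are at least $2s$ apart. Fix a class and a grid slab $\Sigma$ of thickness $s/2$ perpendicular to the corresponding $i$-th axis. Consider the points $x_Z$ of this class that lie in $\Sigma$.

Let $\ell_Z$ be the distance from $x_Z$ to the nearest other such point. The vector joining the two points satisfies the condition in (3.6), so (3.2) and (3.3) give

$$b_Z\lesssim\ell_Z\inf_{B_{\ell_Z}(x_Z)}\Theta_*.$$

If there is no other point, the same bound holds with $\ell_Z=1$, because $U$ is bounded and $\Theta_*\ge1$.

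The sets $\Sigma\cap B_{\ell_Z/2}(x_Z)$ are disjoint and have volume at least $cs\ell_Z^2$. The points under consideration therefore contribute at most $C\int_{\Sigma\cap B_2}\Theta_*^2$ to the left side of (3.5). Summing over slabs and classes proves the claim.

Each cube has diameter less than $s$, so $\sum_Z\nu(Z)^2\le sE(s)$. Consequently, for almost every $s\le\frac12$,

$$W(s)^2\le\Big(2\sum_Zb_Z\,\nu(Z)\Big)^2\lesssim E(s)=sW'(s).$$

The function $W$ is positive and locally Lipschitz. Integrating $(-1/W)'\ge c/s$ from $s$ to $\frac12$ yields $1/W(s)\ge c\ln(1/(2s))$. □

### 3.3. An Estimate at Every Scale

Lemma 3.2 controls $E$ only on average. To pass to individual scales, we show that most points of $S$ see other contact points at many different distances.

**Lemma 3.3.** *We have $E(s)\lesssim|\ln s|^{-2}$ for $0<s\le\frac12$.*

*Proof.* For $j\ge0$, let $S_j$ be a maximal $2^{-j}$-separated subset of $S$. The set $S_0$ is a single point. Fix a large integer $J$. A *chain* is a sequence $x^j\in S_j$, $0\le j\le J$, with $|x^j-x^{j-1}|\le3\cdot2^{-j}$.

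Given $x^{j-1}$, the number $n_j$ of choices for $x^j$ satisfies $1\le n_j\le7^3<2^9$. Call step $j$ *branching* if $n_j\ge2$. As in Kraft's inequality, the weights $\prod_jn_j^{-1}$ of all chains add up to one. Hence at most $2^{J/2}$ chains have no more than $J/18$ branching steps. The union $S'$ of the balls $B_{2^{-J}}(x^J)$ over these chains satisfies

$$\nu(S')\lesssim2^{-J/2}.\tag{3.7}$$

Let $x\in S\setminus S'$, and choose $x^j\in S_j\cap B_{2^{-j}}(x)$. These points form a chain with more than $J/18$ branching steps. At least $J/36$ of those steps have $j>J/36$.

At a branching step, two points of $S_j$ lie within $5\cdot2^{-j}$ of $x$, and one of them is at distance at least $2^{-j-1}$ from $x$. Thus (3.3) implies

$$\lambda(x,2^{-J-1})\lesssim2^{-j/2}+\int\frac{2^{-j}\,d\nu(\xi)}{(2^{-j}+|x-\xi|)^2}.$$

Summing over the branching steps with $j>J/36$ and writing $t=2^{-J/36}$, we find

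$$J\lambda(x,2^{-J-1})\lesssim\sqrt t+\int\min\Big(\frac1{|x-\xi|},\frac t{|x-\xi|^2}\Big)d\nu(\xi)\lesssim\sqrt t+U_{\sqrt t}(x).$$

By Lemma 3.2, $\int U_{\sqrt t}\,d\nu\le2W(2\sqrt t)\lesssim J^{-1}$. Since $\lambda$ is bounded, (3.7) now gives

$$\int\lambda(x,2^{-J-1})\,d\nu(x)\lesssim J^{-2}.$$

For small $s$, the lemma follows by integrating (3.4) and using the monotonicity of $\lambda(x,\cdot)$. For the remaining $s$, it holds because $E$ is bounded. □

### 3.4. Regularity of the Optimal State

We return to the optimal control problem.

**Theorem 3.1.** *Let $d\in\{2,3\}$ and assume* (i)–(iii). *The multiplier in* (2.1) *satisfies*

$$\int\nu(B_s(x))\,d\nu(x)\le C\,\frac{s^{d-2}}{|\ln s|^2}\qquad(0<s\le\tfrac12).\tag{3.8}$$

*For every $\chi\in C_c^\infty(\Omega)$, the Fourier transform of $\chi\bar y$ satisfies*

$$\int_{2^j\le|\eta|\le2^{j+1}}|\eta|^6\,|\widehat{\chi\bar y}(\eta)|^2\,d\eta\le\frac{C_\chi}{j^2}\qquad(j\ge1).\tag{3.9}$$

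*Proof.* If $d=3$, multiply $w$ by a nonnegative cutoff that equals one near $\mathfrak A$, which is possible by Theorem 2.1. After a dilation, Lemma 3.3 gives (3.8). If $d=2$, first add a variable and use a cutoff that equals one near $\mathfrak A\times[-2,2]$. A ball of radius $2s$ contains a cylinder of radius and height $s$, so (3.8) follows again.

The Fourier transform of $|B_s|^{-1}1_{B_s}$ is at least $\frac12$ on $\{|\eta|\le1/s\}$. By Plancherel's theorem and (3.8), for small $s$,

$$\int_{|\eta|\le1/s}|\widehat{\chi\nu}|^2\lesssim s^{-2d}\int\nu(B_s(x))^2dx\lesssim s^{-d}\int\nu(B_{2s}(x))\,d\nu(x)\lesssim\frac1{s^2|\ln s|^2}.$$

By Lemma 2.1, $\Delta^2(\chi\bar y)+8\pi\chi\nu\in L^2(\mathbb R^d)$. These two facts imply (3.9). □

*Remark 3.1.* Membership in $H^3_{loc}$ says only that the integrals in (3.9) are summable. It provides no rate of decay.

## 4. The Discrete Problem

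Let $\mathscr T_h$ be a quasi-uniform family of simplicial triangulations of $\Omega$ with maximal diameter $h$. Let $V_h\subset H^1(\Omega)$ be the Lagrange space of degree $k\ge3$, with nodal interpolation operator $I_h$. We put

$$\varepsilon_h=h/|\ln h|.$$

Choose a simplicial refinement of $\mathscr T_h$ whose elements have diameter at most $\varepsilon_h$, and let $J_h$ be its piecewise linear nodal interpolation operator. The refinement serves only to impose the constraint:

$$K_h=\{y_h\in V_h:J_hy_h\le J_h\psi\}.$$

Following [4], define $\mathscr L_{h,g}:H^1(\Omega)\to V_h$ by

$$(\mathscr L_{h,g}y,v)=a(y,v)-\int_{\partial\Omega}gv\,ds\qquad\forall\,v\in V_h,$$

and write $\mathscr L_h=\mathscr L_{h,0}$. The discrete solution is

$$\bar y_h=\operatorname*{argmin}_{y_h\in K_h}\Big[\frac12\|y_h-y_d\|^2_{L^2(\Omega)}+\frac\beta2\|\mathscr L_{h,g}y_h\|^2_{L^2(\Omega)}\Big],\qquad\bar u_h=\mathscr L_{h,g}\bar y_h.\tag{4.1}$$

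This is a strictly convex quadratic program with $O(h^{-d})$ unknowns. A uniform refinement gives $O(h^{-d}|\ln h|^d)$ linear constraints. Its solution satisfies

$$(\bar y_h-y_d,y_h-\bar y_h)+\beta(\bar u_h,\mathscr L_h(y_h-\bar y_h))\ge0\qquad\forall\,y_h\in K_h.\tag{4.2}$$

Note that $\mathscr L_{h,g}\bar y=Q_h\bar u$, where $Q_h$ is the $L^2$ projection onto $V_h$.

## 5. Convergence Analysis

We use the framework of [6, 3, 4], with the norm

$$\|v\|_h^2=\|v\|_{L^2(\Omega)}^2+\beta\|\mathscr L_hv\|_{L^2(\Omega)}^2.$$

Fix open sets $\mathfrak A\subset D_0\subset\subset D_1\subset\subset\dots\subset\subset D_5\subset\subset\Omega$ and a function $\chi\in C_c^\infty(D_2)$ with $\chi=1$ on $D_1$. Throughout, $h$ is sufficiently small. Since $\alpha>\frac12$, we have $h^{2\alpha}\lesssim\varepsilon_h$.

### 5.1. Preliminary Estimates

Let $R_h$ be the projection onto $V_h$ with respect to $a(\cdot,\cdot)$, so that $\mathscr L_hR_h=\mathscr L_h$. For $z\in H^{1+\alpha}(\Omega)$ and $v\in V_h$, we use the standard global estimate [5], together with the interior energy and superapproximation estimates [19, 20]:

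$$\|z-R_hz\|_{L^2(\Omega)}+h^\alpha\|z-R_hz\|_{H^1(\Omega)}\lesssim h^{2\alpha}\|z\|_{H^{1+\alpha}(\Omega)},\tag{5.1}$$

$$\|z-R_hz\|_{H^1(D_3)}\lesssim\|z-I_hz\|_{H^1(D_4)}+\|z-R_hz\|_{L^2(\Omega)},\tag{5.2}$$

$$\|\chi v-I_h(\chi v)\|_{H^1(\Omega)}\lesssim h\|v\|_{H^1(D_3)}.\tag{5.3}$$

Assign each point of $\bar\Omega$ to one element containing it, in a Borel manner, and let $\nu_T$ be the mass assigned to $T$. By (3.8),

$$\Big(h^{-d}\sum_T\nu_T^2\Big)^{1/2}\lesssim h^{-2}\varepsilon_h.\tag{5.4}$$

For elementwise continuous $v$, the Cauchy–Schwarz inequality therefore gives

$$\int|v|\,d\nu\lesssim h^{-2}\varepsilon_h[\![v]\!],\qquad\text{where }[\![v]\!]^2=\sum_{T\cap\bar D_0\ne\emptyset}h^d\|v\|^2_{L^\infty(T)}.\tag{5.5}$$

Multiply $\bar y$ by a cutoff that equals one on $D_5$, and split the product at the frequency $1/h$. By (3.9), we obtain $\bar y=y_1+y_2$ on $D_5$ with

$$\|y_1\|_{H^2(\mathbb R^d)}+h^2\|y_2\|_{H^4(\mathbb R^d)}\lesssim\varepsilon_h.\tag{5.6}$$

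Since $k\ge3$, interpolating the two parts separately yields

$$h\|\bar y-I_h\bar y\|_{H^1(D_4)}+[\![\bar y-I_h\bar y]\!]\lesssim h^2\varepsilon_h.\tag{5.7}$$

Finally, test (2.1) with $(1-\chi)z$, and integrate the term containing $\nabla\chi\cdot\nabla z$ by parts, using $\bar u\in H^1_{loc}(\Omega)$. This gives an $f\in L^2(\Omega)$ with $((1-\chi)\bar u,\mathscr Lz)=(f,z)$ for all $z\in V$. Hence $(1-\chi)\bar u\in V\subset H^{1+\alpha}(\Omega)$. Applying (5.6) to $\chi\bar u=\chi\mathscr Ly_1+\chi\mathscr Ly_2$, we conclude that

$$\|\bar u-Q_h\bar u\|_{L^2(\Omega)}\lesssim\varepsilon_h.\tag{5.8}$$

### 5.2. A Consistency Estimate

**Lemma 5.1.** *Let $e_h\in V_h$ and $z=\mathscr L^{-1}\mathscr L_he_h$. Then*

$$\|z-e_h\|_{L^2(\Omega)}+\Big|\int(z-J_he_h)\,d\nu\Big|\lesssim\varepsilon_h\|\mathscr L_he_h\|_{L^2(\Omega)}.$$

*Proof.* Normalize $\|\mathscr L_he_h\|_{L^2(\Omega)}=1$, and put $\rho=z-e_h$. We have $e_h=R_hz$ and $\|z\|_{H^2(D_5)}\lesssim1$. Thus (5.1) bounds the first term, and (5.2) gives $\|\rho\|_{H^1(D_3)}\lesssim h$. An inverse estimate for $e_h-I_hz$ then shows that

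$$\sum_{T\cap\bar D_0\ne\emptyset}\big(|e_h|^2_{H^2(T)}+|\rho|^2_{H^2(T)}\big)\lesssim1.$$

Let $\bar\rho$ be the elementwise mean of $\rho$, and let $f=\nu_T/|T|$ on each $T$. Then

$$\int(z-J_he_h)\,d\nu=\int(e_h-J_he_h)\,d\nu+\int(\rho-\bar\rho)\,d\nu+(f,\rho).\tag{5.9}$$

On each $T$, the operator $J_h$ reproduces affine functions and does not increase the maximum norm. Scaled Sobolev inequalities give $[\![e_h-J_he_h]\!]+[\![\rho-\bar\rho]\!]\lesssim h^2$. By (5.5), the first two terms on the right of (5.9) are $O(\varepsilon_h)$.

For the last term, let $P=\mathscr L^{-1}f$. Interior regularity and (5.4) give $\|\chi P\|_{H^2(\Omega)}\lesssim h^{-2}\varepsilon_h$. By duality and (1.3), $\|P\|_{L^2(\Omega)}\lesssim\|f\|_{L^1(\Omega)}\lesssim1$. Since $f$ is supported in $D_0$, Caccioppoli's inequality bounds

$$\mathscr L((1-\chi)P)=2\nabla\chi\cdot\nabla P+P\Delta\chi$$

in $L^2(\Omega)$. Hence $\|(1-\chi)P\|_{H^{1+\alpha}(\Omega)}\lesssim1$. Galerkin orthogonality now yields

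$$|(f,\rho)|=|a(P-I_hP,\rho)|\lesssim h\|\chi P\|_{H^2(\Omega)}\|\rho\|_{H^1(D_3)}+h^\alpha\|\rho\|_{H^1(\Omega)}\lesssim\varepsilon_h.\qquad□$$

### 5.3. A Feasible Approximation

**Lemma 5.2.** *There is a $y_h\in K_h$ such that $\|y_h-\bar y\|_h+h^{-2}[\![y_h-\bar y]\!]\lesssim\varepsilon_h$.*

*Proof.* Let $r_h=R_h\bar y-I_h\bar y$. By (5.1), (5.2), (5.7) and an inverse estimate,

$$\|r_h\|_{H^1(D_3)}\lesssim\varepsilon_h,\qquad\|r_h\|_{L^\infty(\Omega)}\lesssim h^{-1/2}\|r_h\|_{H^1(\Omega)}\lesssim h^{\alpha-1/2}.\tag{5.10}$$

Define a continuous piecewise linear function $\omega_h\ge0$ on $\mathscr T_h$ as follows. Its value at a vertex is the largest of the numbers $\|\bar y-I_h\bar y\|_{L^\infty(T)}$ over the adjacent elements that meet $\bar D_0$, and is zero if there are none. By (5.7) and an inverse estimate,

$$\|\omega_h\|_h+h^{-2}[\![\omega_h]\!]\lesssim\varepsilon_h.$$

We take

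$$y_h=R_h\bar y-I_h(\chi r_h)-\omega_h.$$

On the elements meeting $\bar D_0$, we have $y_h=I_h\bar y-\omega_h\le\bar y\le\psi$. This formula also gives the bound for $[\![y_h-\bar y]\!]$. Outside $D_0$, the gap $\psi-\bar y$ has a positive lower bound, while $y_h+\omega_h\to\bar y$ uniformly by (5.10). Thus $y_h\in K_h$.

The $L^2$ bound for $y_h-\bar y$ follows from (5.1) and (5.10). It remains to estimate $\mathscr L_hI_h(\chi r_h)$. For $v\in V_h$,

$$\begin{aligned}a(I_h(\chi r_h),v)={}&a(I_h(\chi r_h)-\chi r_h,v)-(2\nabla\chi\cdot\nabla r_h+r_h\Delta\chi,v)\\&+a(r_h,\chi v-I_h(\chi v))+a(\bar y-I_h\bar y,I_h(\chi v)).\end{aligned}$$

Each term is $O(\varepsilon_h\|v\|_{L^2(\Omega)})$, by (5.3), (5.7), (5.10) and $h\|v\|_{H^1(\Omega)}\lesssim\|v\|_{L^2(\Omega)}$. □

### 5.4. The Error Estimate

**Theorem 5.1.** *Let $\Omega$ be a Lipschitz polygon or polyhedron, and assume* (i)–(iii). *If $k\ge3$ and the meshes are quasi-uniform, the solution of* (4.1) *satisfies, for all sufficiently small $h$,*

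$$\|\bar u-\bar u_h\|_{L^2(\Omega)}+\|\bar y-\bar y_h\|_{L^2(\Omega)}\le C\,\frac h{|\ln h|}.$$

*Proof.* Take $y_h$ from Lemma 5.2, and put $e_h=y_h-\bar y_h$ and $z=\mathscr L^{-1}\mathscr L_he_h$. By (4.2) and (2.1),

$$\begin{aligned}\|e_h\|_h^2&\le\|y_h-\bar y\|_h\|e_h\|_h+(\bar y-y_d,e_h)+\beta(\bar u,\mathscr Lz)\\&=\|y_h-\bar y\|_h\|e_h\|_h+(\bar y-y_d,e_h-z)-8\pi\beta\int z\,d\nu.\end{aligned}$$

Lemmas 5.1 and 5.2 therefore give

$$\|e_h\|_h^2\le C\varepsilon_h\|e_h\|_h+8\pi\beta\int J_h(\bar y_h-y_h)\,d\nu.$$

Since $\bar y_h\in K_h$, the integrand is at most $J_hw+J_h(\bar y-y_h)$. Both $w$ and $\nabla w$ vanish on $\mathfrak A$, so Lemma 2.1 gives $J_hw\lesssim\varepsilon_h^2$ there. By (5.5) and Lemma 5.2, $\int|J_h(\bar y-y_h)|\,d\nu\lesssim\varepsilon_h^2$.

Hence $\|e_h\|_h\lesssim\varepsilon_h$, and so $\|\bar y-\bar y_h\|_h\lesssim\varepsilon_h$. The identity $\bar u-\bar u_h=(\bar u-Q_h\bar u)+\mathscr L_h(\bar y-\bar y_h)$ and (5.8) complete the proof. □

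## 6. A Lower Bound for Polynomial Data

In this section $\Omega=(-1,1)^3$, $y_d=0$, $g=0$, and $\beta>0$ is arbitrary. We write $x=(x',x_3)$, fix an even integer $N\ge4$, and put

$$p=N-\tfrac32,\qquad q(x)=|x'|^2+x_3^N.$$

We construct a multiplier supported on a very thin cusp, in the spirit of Lebesgue's spine in potential theory. For the second order obstacle problem, solutions with thin contact sets near a line are constructed in [14]; see also [21, Section 5].

### 6.1. The Green's Function

Define $G(\cdot,\xi)\in V$ by

$$(G(\cdot,\xi),z)+\beta(\mathscr LG(\cdot,\xi),\mathscr Lz)=8\pi\beta\,z(\xi)\qquad\forall\,z\in V.$$

Then $G$ is symmetric, and it is continuous on $\bar\Omega\times\bar\Omega$ by (1.3). With $\omega^2=1+i\beta^{-1/2}$, the function

$$\Psi(x)=\frac2{\bar\omega^2-\omega^2}\,\frac{e^{-\omega|x|}-e^{-\bar\omega|x|}}{|x|}=-|x|+\Psi_1(|x|^2)+|x|^3\Psi_2(|x|^2),$$

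where $\Psi_1$ and $\Psi_2$ are entire, solves $(\mathscr L^2+\beta^{-1})\Psi=8\pi\delta_0$.

The difference $G(x,\xi)-\Psi(x-\xi)$ solves the homogeneous equation in each variable. The sum of the two operators is elliptic, so this difference is smooth in $\Omega\times\Omega$. Consequently, for $x,\xi\in\bar B_{1/2}$,

$$G(x,\xi)=-|x-\xi|+R(x,\xi),\qquad R\in C^2,\qquad|D_x^jR|\le C_j(1+|x-\xi|^{3-j}).\tag{6.1}$$

For a small $\ell>0$, let

$$\mathcal H=\{\xi:0\le\xi_3\le\ell,\ |\xi'|\le\xi_3^p\}.$$

The constants in Sections 6.1 and 6.2 do not depend on $\ell$. For $\xi\in\mathcal H\setminus\{0\}$, let $P_\xi$ be the Taylor polynomial of degree $N-1$ of $G(\cdot,\xi)$ at the origin, and put

$$\Gamma(x,\xi)=G(x,\xi)-P_\xi(x).$$

The coefficients of $P_\xi$ of order $j\ge1$ are $O(\xi_3^{1-j})$.

By Taylor's theorem, $|\nabla_x\Gamma|\lesssim(|x|/\xi_3)^{N-1}$ if $|x|\le\xi_3/2$. Otherwise, a termwise estimate gives $|\nabla_x\Gamma|\lesssim(|x|/\xi_3)^{N-2}$. Thus

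$$|\nabla_x\Gamma(x,\xi)|\lesssim|x|^p\xi_3^{-p}\qquad(|x|\le\tfrac12).\tag{6.2}$$

On the axis, we claim that

$$|\Gamma((0,t),\xi)+2(t-\xi_3)_+|\lesssim t^N\xi_3^{-p}\qquad(|t|\le\tfrac12),\tag{6.3}$$

$$|\partial_t^2\Gamma((0,t),\xi)|\lesssim t^{N-2}\xi_3^{-p}\qquad(|t|\le\xi_3/2).\tag{6.4}$$

To see this, write $|(0,t)-\xi|=|t-\xi_3|+\phi(t)$. The Taylor remainder of $|t-\xi_3|$ is exactly $2(t-\xi_3)_+$. Moreover, $0\le\phi\le\xi_3^p$, and

$$|\phi^{(j)}(t)|\lesssim|\xi'|^2\xi_3^{-1-j}\qquad(|t|\le\xi_3/2).$$

For $|t|\le\xi_3/2$, the $N$-th derivatives of $\phi$ and $R((0,\cdot),\xi)$ are therefore $O(\xi_3^{-p})$, which proves both claims in that range. For $|t|\ge\xi_3/2$, the function $\phi$ and its Taylor terms are $O(\xi_3^2(t/\xi_3)^N)$. The same bound holds for $R$ minus its affine Taylor polynomial, and for its higher Taylor terms. This proves (6.3).

### 6.2. Construction of the Obstacle

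Put $\sigma=\ell^{1/4}$ and $m=\frac14(\ell/2)^{N-1}$. Let $\mathcal C$ be the set of measures $\nu\ge0$ on $\mathcal H$ such that

$$\nu(\mathcal H)=m,\qquad\int\xi_3^{-p}d\nu\le\sigma.\tag{6.5}$$

This set is convex and weak-\* compact. For small $\ell$, a point mass at height $\ell$ satisfies the inequality strictly. For $\nu\in\mathcal C$, define

$$\psi_\nu=q-\int P_\xi\,d\nu(\xi),\qquad y_\nu=-\int G(\cdot,\xi)\,d\nu(\xi),$$

$$w_\nu=\psi_\nu-y_\nu=q+\int\Gamma(\cdot,\xi)\,d\nu(\xi).$$

The polynomial $\psi_\nu$ has degree $N$, and the coefficients of $\psi_\nu-q$ are $O(\sigma)$. For small $\ell$ it therefore satisfies (iii).

**Lemma 6.1.** *If $\ell$ is small, there is a $\nu\in\mathcal C$ such that $y_\nu$ is the optimal state for the obstacle $\psi_\nu$, with multiplier $\nu$. Moreover, $\nu(B_r)\approx r^{N-1}$ for small $r$.*

*Proof.* For $\nu\in\mathcal C$, let $\Lambda(t)=2\int(t-\xi_3)_+d\nu$. Since $|x'||x|^p\lesssim q(x)$ on $\bar B_{1/2}$, estimates (6.2) and (6.3) give

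$$|w_\nu(x)+\Lambda(x_3)-q(x)|\lesssim\sigma q(x)$$

there. For small $\ell$, it follows that

$$w_\nu+\Lambda\ge\tfrac12q\ \text{ on }\bar B_{1/2},\qquad w_\nu+\Lambda\le2x_3^N\ \text{ on }\mathcal H.\tag{6.6}$$

The coefficients of $P_\xi$ are continuous away from the origin and are $o(\xi_3^{-p})$ as $\xi\to0$. Hence $\nu\mapsto w_\nu$ is continuous from $\mathcal C$ into $C(\bar\Omega)$. The map

$$\nu\mapsto\operatorname*{argmin}_{\tilde\nu\in\mathcal C}\int w_\nu\,d\tilde\nu$$

thus has nonempty convex values and a closed graph. By the Kakutani–Fan–Glicksberg theorem [17], it has a fixed point $\nu$. We write $w=w_\nu$.

Apply the multiplier rule to the inequality in (6.5), and compare with point masses. We obtain $\kappa\ge0$ and $b\in\mathbb R$ such that

$$w+\kappa x_3^{-p}\ge b\ \text{ on }\mathcal H\setminus\{0\},\quad\text{with equality on }\operatorname{supp}\nu\setminus\{0\}.\tag{6.7}$$

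Here $\kappa=0$ if the inequality in (6.5) is strict. Let $t_0$ be the smallest height of a point of $\operatorname{supp}\nu$. Then $\Lambda=0$ on $[0,t_0]$, so by (6.6) we have $w\ge0$ at a lowest support point.

Suppose that $\kappa>0$. Then (6.7) forces $t_0>0$ and $b\ge\kappa t_0^{-p}$. Hence $w(0,t)\ge0$ for $t_0\le t\le\ell$, and (6.6) gives $\Lambda(t)\le2t^N$ on $[0,\ell]$. Together with the value of $m$, this implies

$$\nu(\{\xi_3\le r\})\lesssim r^{N-1}\qquad\forall\,r>0.\tag{6.8}$$

But then $\int\xi_3^{-p}d\nu\le C\ell^{1/2}<\sigma$, a contradiction. So $\kappa=0$.

By continuity, (6.7) now extends to the origin. Since $w(0)=0$, we have $b\le0$, and a lowest support point gives $b\ge0$. Thus $w\ge0$ on $\mathcal H$ and $w=0$ on $\operatorname{supp}\nu$. In particular, (6.8) holds.

Next we check that $w\ge0$ on the rest of $\bar\Omega$.

- Outside $B_{1/2}$, we have $w=q+O(\sigma)>0$.
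- At points of $B_{1/2}$ with $x_3\le0$ or $x_3\ge\ell$, nonnegativity follows from (6.6) and $\Lambda(t)\le2mt_+$.
- At the remaining points outside $\mathcal H$, we have $|x'|>x_3^p$, so (6.2) gives $x'\cdot\nabla_{x'}w\ge(2-C\sigma)|x'|^2>0$. Hence $w$ increases radially from $\partial\mathcal H$.

Therefore $y_\nu$ is feasible and satisfies (2.1), which proves its optimality.

Finally, for small $r$, let $t$ be the smallest height of a support point with $t\ge r$. By (6.6),

$$\tfrac12t^N\le\Lambda(t)\le2t\,\nu(\{\xi_3<r\}).$$

Together with (6.8), this gives $\nu(B_r)\approx r^{N-1}$. □

From now on, $\nu$ is this measure and $S$ is its support.

**Lemma 6.2.** *For small $r$, all $x\in S\cap B_r$ and all $0<s\le r$, we have $\nu(B_s(x))\lesssim r^{N-2}s$.*

*Proof.* Let $\tilde w=w+\int_{\xi_3<8r}|\cdot-\xi|\,d\nu(\xi)$. We estimate $\partial_3^2\tilde w$ on the segment joining the points $x\pm2se_3$. This segment lies in $B_{3r}$, within distance $r^p$ of the axis.

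If $\xi_3\ge8r$, then $|D_x^3\Gamma|\lesssim r^{N-3}\xi_3^{1-N}$ on $B_{3r}$. By (6.4), on the segment,

$$|\partial_3^2\Gamma|\lesssim r^{N-2}\xi_3^{-p}+r^{p+N-3}\xi_3^{1-N}\lesssim r^{N-2}\xi_3^{-p}.$$

If $\xi_3<8r$, the kernel in $\tilde w$ is $R-P_\xi$, and $|\partial_3^2(R-P_\xi)|\lesssim r^{N-3}\xi_3^{2-N}$. By (6.8), $\int_{\xi_3<8r}\xi_3^{2-N}d\nu\lesssim r$.

Hence $|\partial_3^2\tilde w|\lesssim r^{N-2}$ on the segment, and (2.4) gives

$$0\le\delta^2_{2se_3}w(x)\le Cr^{N-2}s^2-2s\,\nu(B_s(x)).\qquad□$$

**Lemma 6.3.** *Let $\ell$ and $c_1>0$ be sufficiently small. For small $h$, define $\theta$ and $r$ by*

$$\theta=r^{N-2}=c_1/|\ln h|.\tag{6.9}$$

*Then*

$$\int_{B_r}\nu(B_s(x))\,d\nu(x)\ge c\,\theta^2rs\qquad(2h^2\le s\le h).\tag{6.10}$$

*Proof.* On $B_{1/2}$ we have $w=F-\Phi*\nu$, where $D^2F=D^2q+O(\sigma)$. Let $x$ and $x+\eta$ belong to $S\cap B_r$, with $|\eta|\ge h^2$. By (2.3),

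$$0=w(x+\eta)\ge|\eta'|^2-C\sigma|\eta|^2-2|\eta|^2\int_{|\eta|}^\infty\nu(B_t(x))\frac{dt}{t^2}.$$

The range $t\le r$ contributes at most $C\theta|\ln h|=Cc_1$ to the integral, by Lemma 6.2. For $t\ge r$ we have $B_t(x)\subset B_{2t}$, so this range contributes at most $2\int|\xi|^{-1}d\nu\le2\sigma$. Hence $|\eta'|^2\le\frac12|\eta|^2$, that is, $|\eta_3|\ge|\eta|/\sqrt2$.

An $(s/2)$-separated subset of $S\cap B_r$ therefore has $O(r/s)$ points. So $S\cap B_r$ can be partitioned into $O(r/s)$ Borel sets, in each of which all distances are less than $s$. By the Cauchy–Schwarz inequality, the left side of (6.10) is at least $c\,\nu(B_r)^2s/r$. Finally, $\nu(B_r)\approx\theta r$. □

### 6.3. The Approximation Error

**Theorem 6.1.** *Let $\Omega=(-1,1)^3$, $y_d=0$, $g=0$ and $\beta>0$. For every even $N\ge4$ there is a polynomial $\psi$ of degree $N$ that satisfies* (iii) *and has the following property. Given a degree $k\ge0$, a quasi-uniform family of triangulations, and a neighborhood $D\subset\Omega$ of the origin, there is a $c>0$ such that*

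$$\|\bar u-v\|_{L^2(D)}\ge c\,h\,|\ln h|^{-1-\frac1{2N-4}}\tag{6.11}$$

*for all small $h$ and all piecewise polynomials $v$ of degree at most $k$ on $\mathscr T_h$, continuous or not. In particular, $\bar u\notin H^{1+s}(D)$ and $\bar y\notin H^{3+s}(D)$ for every $s>0$.*

*Proof.* Take $\psi=\psi_\nu$, with $\ell$ small enough for Lemmas 6.1–6.3, and let $\theta$ and $r$ be as in (6.9). By (6.1), $\bar u+2U$ is Lipschitz near the origin, where $U=|\cdot|^{-1}*\nu$. We denote the mean over $B_s(x)$ by $\langle\cdot\rangle_{x,s}$. Let $0<\tau<\frac23$ be a constant to be chosen.

The mean of $|\cdot-\xi|^{-1}$ over $B_s(x)$ lies between $\min(|x-\xi|^{-1},1/s)$ and $\min(|x-\xi|^{-1},3/(2s))$. Therefore

$$\langle U\rangle_{x,\tau h}-\langle U\rangle_{x,h}\ge\int_{\tau h}^{2h/3}\nu(B_s(x))\frac{ds}{s^2}.$$

For small $h$, (6.10) gives

$$\int_{B_r}\big(\langle U\rangle_{x,\tau h}-\langle U\rangle_{x,h}\big)\,d\nu(x)\ge c\,\theta^2r\ln\frac2{3\tau}.\tag{6.12}$$

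To bound the same quantity from above, fix $x\in S\cap B_r$ and put $b_x=\langle\bar u\rangle_{x,h}$. By Lemma 6.2 and Minkowski's inequality, the potential of $\nu|_{B_{4h}(x)}$ has norm $O(\theta h^{3/2})$ in $L^2(B_{2h}(x))$. On that ball, the gradient of the remaining potential is at most

$$C\int_{4h}^\infty\nu(B_t(x))\,t^{-3}dt\lesssim\theta/h+1.$$

Since $h\lesssim\theta$, we conclude that

$$\|\bar u-b_x\|_{L^2(B_{2h}(x))}\lesssim\theta h^{3/2}.$$

Put $e(x)=\|\bar u-v\|_{L^2(B_{2h}(x))}$. Every element meeting $B_h(x)$ lies in $B_{2h}(x)$, so an inverse estimate gives

$$\|v-b_x\|_{L^\infty(B_h(x))}\lesssim\theta+h^{-3/2}e(x).$$

Consequently, with a constant independent of $\tau$,

$$\langle U\rangle_{x,\tau h}-\langle U\rangle_{x,h}\lesssim h+|\langle\bar u\rangle_{x,\tau h}-b_x|\lesssim\theta+(\tau h)^{-3/2}e(x).\tag{6.13}$$

By Lemma 6.2, the restriction of $\nu$ to $B_r$ gives mass $O(\theta h)$ to every ball of radius $2h$. Fubini's theorem and the Cauchy–Schwarz inequality then yield

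$$\int_{B_r}e\,d\nu\lesssim(\theta r)^{1/2}(\theta h)^{1/2}\|\bar u-v\|_{L^2(D)}.$$

Integrating (6.13) and comparing with (6.12), we arrive at

$$c\,\theta^2r\ln\frac2{3\tau}\le C\theta^2r+C\tau^{-3/2}h^{-1}\theta r^{1/2}\|\bar u-v\|_{L^2(D)}.$$

Fix $\tau$ so small that the first term on the right can be absorbed. Then $\|\bar u-v\|_{L^2(D)}\ge ch\theta r^{1/2}$, which is (6.11).

If $\bar u$ belonged to $H^{1+s}(D)$ with $0<s\le1$, piecewise linear functions would approximate it to order $h^{1+s}$ on a smaller neighborhood of the origin. This contradicts (6.11). The assertion for $\bar y$ follows from $\bar u=\mathscr L\bar y$. □

*Remark 6.1.* Taking $s=h$ in (6.10) gives $\int\nu(B_h(x))\,d\nu\ge ch|\ln h|^{-2-1/(N-2)}$. Since $N$ is arbitrary, the exponent $2$ in (3.8) is also optimal when $d=3$.

## 7. Concluding Remarks

In three dimensions, Theorems 5.1 and 6.1 identify the largest $\kappa$ for which a method of fixed degree on quasi-uniform meshes has control error $O(h|\ln h|^{-\kappa})$ for all data satisfying (i)–(iii). It is $\kappa=1$, and cubic elements attain it. Restricting to polynomial data does not increase it. Since (6.11) concerns best approximation, it also applies to the discontinuous Galerkin methods suggested in [4] and to any piecewise polynomial postprocessing of fixed degree on such meshes.

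The upper bounds hold in two dimensions as well, but we have not proved their sharpness there. The lower bound does not cover locally refined meshes, and it does not rule out faster convergence for particular problems with regular free boundaries.
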